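# A short proof of the convex hull theorem for order preserving "on/off" constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** An "on/off" constraint on bounded variables defines the union of a box, where the indicator equals 0, and a convex subset of a box, where it equals 1. For a closed convex order preserving constraint function, Hijazi, Bonami, Cornuéjols and Ouorou described the convex hull of this union in the original variables. We give a short self-contained proof of their theorem. An affine change of variables puts the two sets in opposite orthants, and a point of the hull is then split into its positive and negative parts. No extended formulation, property of perspective functions or separation argument is needed. We make explicit one requirement of the original statement, that its constraints be defined on the hull when the indicator is positive, and we show that this requirement is necessary. The argument also applies when the "off" state carries a constraint of opposite monotonicity.

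**Keywords** mixed integer nonlinear programming, on/off constraints, disjunctive programming, convex hull, anti-blocking sets.

## 1 Introduction

Many Mixed Integer NonLinear Programs contain a convex constraint $f(x)\le 0$ that is imposed only when a binary variable $z$ equals 1. With finite bounds on $x\in\mathbb R^n$, such an "on/off" constraint reads $(x,z)\in\Gamma_0\cup\Gamma_1$, where

$$
\begin{aligned}
\Gamma_0&=C_0\times\{0\}, & C_0&=\{x: l^0\le x\le u^0\},\\
\Gamma_1&=C_1\times\{1\}, & C_1&=\{x: l^1\le x\le u^1,\ f(x)\le 0\}.
\end{aligned}\tag{1}
$$

Its tightest convex relaxation is $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$. Disjunctive programming [2,4] describes this set at the price of additional variables. Günlük and Linderoth [6] avoided these variables when $C_0$ is a point. The main theorem of Hijazi, Bonami, Cornuéjols and Ouorou [7, Theorem 2] avoids them for any box $C_0$, provided that $f$ is monotone in each coordinate.

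The proof in [7] starts from the theorem of Ceria and Soares [4], which uses closures of perspective functions and gives a formulation in $3n+5$ variables. That formulation is reduced to $2n+1$ variables, and the closed set obtained is then projected. Bonami, Lodi, Tramontani and Wiese [3] extended the result. Vielma [9] recovered it within a general theory based on gauges and support functions.

In this note we show that, in suitable coordinates, one inclusion of the theorem is the monotonicity of $f$ and the other is the identity $x=\max(x,0)+\min(x,0)$. Section 2 gives this proof, which relies on none of the cited results. Section 3 applies the same argument to disjunctions with a constraint on both sides.

We write $N=\{1,\dots,n\}$ and denote the closure of a set by $\operatorname{cl}$. Inequalities between vectors are componentwise, and $[a,b]=\{x:a\le x\le b\}$. We set $x^+=\max(x,0)$ and $x^-=\min(x,0)$, so that $x=x^++x^-$. For $S\subseteq N$, the vector $x^S$ is $x$ with the coordinates in $S$ replaced by zero. The vectors $x^S$ are the vertices of the box $[x^-,x^+]$, and they include $x^+$ and $x^-$. A function $f:E\to\mathbb R$ is closed convex if its epigraph is closed and convex. The inequality $f(x)\le0$ always includes the requirement $x\in E$.

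## 2 Convex hull of $\Gamma_0\cup\Gamma_1$

A small example shows the idea. Let $C_0=[-1,0]^2$ and $C_1=\{x\in[0,1]^2: x_1+x_2\le1\}$. The convex hull is given by

$$
x_1+x_2\le z,\qquad -(1-z)\le x_i\le z\ \ (i=1,2),\qquad 0\le z\le 1 .
$$

To write a solution of this system as a convex combination, we assign its positive coordinates to $C_1$ and its negative coordinates to $C_0$. For instance,

$$
(x_1,x_2,z)=\left(\tfrac12,-\tfrac14,\tfrac12\right)=\tfrac12\,(1,0,1)+\tfrac12\left(0,-\tfrac12,0\right).
$$

Here $C_0$ and $C_1$ lie in opposite orthants. This can always be arranged: the two sets sit at different heights $z$, so a single affine map can translate them independently.

We first record a standard fact.

**Lemma 1** *Let $C_0,C_1\subseteq\mathbb R^n$ be non empty compact convex sets and $H=\operatorname{conv}\big((C_0\times\{0\})\cup (C_1\times\{1\})\big)$. Then*

$$
H=\{(zy+(1-z)v,\ z):\ y\in C_1,\ v\in C_0,\ 0\le z\le1\},
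$$

*and $H=\operatorname{cl}(H\cap\{z>0\})=\operatorname{cl}(H\cap\{0<z<1\})$.*

*Proof* In a convex combination, the points taken from the same convex set can be merged into one. This gives the formula. Thus $H$ is a continuous image of the compact set $C_1\times C_0\times[0,1]$, so it is closed. Its points with $z\in\{0,1\}$ are limits of points with $0<z<1$, obtained by fixing $y$ and $v$ and varying $z$. ∎

**Definition 1** ([7]) A function $f:E\to\mathbb R$, $E\subseteq\mathbb R^n$, is *order preserving* if $N$ has a partition $J_1\cup J_2$ with the following property. When coordinate $i$ alone is raised within $E$, the value of $f$ does not decrease if $i\in J_1$, and does not increase if $i\in J_2$.

For $S\subseteq N$ and $z>0$, define $h_S(x,z)\in\mathbb R^n$ by

$$
h_S(x,z)_i=\begin{cases}
l^1_i & i\in J_1\cap S,\\
u^1_i & i\in J_2\cap S,\\
(x_i-(1-z)u^0_i)/z & i\in J_1\setminus S,\\
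(x_i-(1-z)l^0_i)/z & i\in J_2\setminus S.
\end{cases}
$$

The quantity $f(h_S(x,z))$ is denoted $q_S(x/z)$ in [7]. Describing the hull by these quantities presupposes that they are defined on it:

$$
h_S(x,z)\in E\quad\text{for all } S\subseteq N \text{ and all } (x,z)\in\operatorname{conv}(\Gamma_0\cup\Gamma_1)\text{ with } z>0. \tag{D}
$$

This condition is tacit in [7], and it is automatic if $E=\mathbb R^n$. Proposition 1 below shows that it excludes no case in which the conclusion is true.

**Theorem 1** ([7, Theorem 2]) *Let $f:E\to\mathbb R$, $E\subseteq\mathbb R^n$, be an order preserving closed convex function. Let the sets $\Gamma_0,\Gamma_1$ in (1) be non empty, and assume (D). Then*

$$
\operatorname{conv}(\Gamma_0\cup\Gamma_1)=\operatorname{cl}(\Gamma'),
$$

$$
\textit{where }\ \Gamma'=\left\{\begin{array}{l}
(x,z)\in\mathbb R^{n+1}:\\
z\,f(h_S(x,z))\le 0\quad\forall S\subseteq N,\\
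zl^1+(1-z)l^0\le x\le zu^1+(1-z)u^0,\\
0<z\le1
\end{array}\right\}.
$$

*Proof* Let $H=\operatorname{conv}(\Gamma_0\cup\Gamma_1)$. The sets $C_0$ and $C_1$ are compact and convex, so by Lemma 1 it suffices to prove $\Gamma'=H\cap\{z>0\}$.

Changing the sign of $x_i$ exchanges its lower and upper bounds and moves $i$ from $J_2$ to $J_1$. We may therefore assume $J_2=\emptyset$. Next, put

$$
w=x-zl^1-(1-z)u^0. \tag{2}
$$

The affine bijection $(x,z)\mapsto(w,z)$ translates $C_1$ by $-l^1$ and $C_0$ by $-u^0$, and we have $h_S(x,z)=l^1+w^S/z$. Replacing $x$ by $w$ and $f$ by $f(l^1+\cdot)$, we may assume $l^1=u^0=0$. Then $l^0\le0\le u^1$, $h_S(x,z)=x^S/z$, and $\Gamma'$ is defined by $0<z\le 1$ and

$$
(1-z)l^0\le x\le zu^1,\qquad f(x^S/z)\le0\quad\forall S\subseteq N. \tag{3}
$$

1. *Let $(x,z)\in\Gamma'$.* Since $x^+$ is one of the vectors $x^S$, we have $f(x^+/z)\le0$. The bounds in (3) give $0\le x^+\le zu^1$ and $(1-z)l^0\le x^-\le0$. Hence
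$$
x=x^++x^-\in zC_1+(1-z)C_0,
$$
so $(x,z)\in H$.

2. *Let $(x,z)\in H$ with $z>0$.* Write $x=zy+(1-z)v$ with $l^0\le v\le0\le y\le u^1$ and $f(y)\le0$. The bounds in (3) follow. Both $x$ and $0$ are at most $zy$, so $x^S/z\le x^+/z\le y$. Raising one coordinate at a time gives
$$
f(x^S/z)\le f(x^+/z)\le f(y)\le0 .
$$
These moves stay in the boxes $[x^-/z,\,x^+/z]$ and $[0,y]$. Both boxes lie in the convex set $E$ because their vertices do, by (D) at $(x,z)$ and at $(y,1)$. Hence $(x,z)\in\Gamma'$. ∎

The constraint for $S=N$ does not involve $x$, and part 2 shows that it holds. Deleting it leaves the $2^n-1$ nonlinear constraints counted in [7].

We now check that nothing was lost by stating (D).

**Proposition 1** *Under the other assumptions of Theorem 1, the equality $\operatorname{conv}(\Gamma_0\cup\Gamma_1)=\operatorname{cl}(\Gamma')$ implies (D).*

*Proof* The map $h_S$ is continuous on $\{z>0\}$ and sends $\Gamma'$ into the closed set $\{y\in E:f(y)\le0\}$. It therefore sends $\operatorname{cl}(\Gamma')\cap\{z>0\}$ into the same set. ∎

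*Example 1* Condition (D) holds for the usual domains, but not for all domains.

1. Suppose that $E$ is stable under lowering coordinates in $J_1$ and raising coordinates in $J_2$. Then (D) follows from the inequality $x^S/z\le y$ in the proof. This covers the delay function $\sum_i 1/(c_i-x_i)-b$ of [7] on its natural domain $\{x: x_i<c_i\ \forall i\}$.
2. Let $n=1$, $E=[0,\infty)$, $f(x)=x-1$, and let both boxes be $[0,1]$. The hull is the square $[0,1]^2$, whereas $h_\emptyset(x,z)\in E$ forces $x\ge1-z$. Here (D) and the conclusion both fail.

The proof also identifies the points added by the closure, and the one nonlinear constraint that matters at a given point.

**Corollary 1** *Under the assumptions of Theorem 1:*

1. *$\operatorname{conv}(\Gamma_0\cup\Gamma_1)=\Gamma_0\cup\Gamma'$.*
2. *A point with $0<z\le1$ that satisfies the linear constraints of $\Gamma'$ lies in the hull if and only if $f(h_S(x,z))\le0$ for the single set*
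$$
S=\{i\in J_1: x_i<zl^1_i+(1-z)u^0_i\}\cup\{i\in J_2: x_i>zu^1_i+(1-z)l^0_i\}.
$$

*Proof* We proved $H\cap\{z>0\}=\Gamma'$, and $H\cap\{z=0\}=\Gamma_0$ by Lemma 1. In the coordinates of (3), the displayed set is $\{i:x_i<0\}$. For this set $x^S=x^+$, and part 1 of the proof uses no other nonlinear constraint. ∎

*Connections to earlier works: theory* Theorem 1 is due to Hijazi et al. [7]. Translated back to the original coordinates, our $x^+$ is the vector they choose to lift a point of $\Gamma'$, and they too obtain validity from monotonicity. The present proof dispenses with the Ceria–Soares theorem, the closure of the perspective function, both extended formulations, and the passage of closures through a projection. After (2), the four cases in the definition of $h_S$ reduce to setting coordinates to zero.

The ingredients have also appeared elsewhere. Lemma 1 is the usual description of the slices of a Cayley embedding, which Vielma [9] uses to build formulations. The vector (2) and its coordinate projections occur in his statement of the result [9, Theorem 4]. A formulation with positive parts, corresponding to Corollary 1.2, occurs in [9, Proposition 3]. His treatment is more general than ours, and it combines that proposition with a criterion on support functions [9, Proposition 5]. The freedom to translate the terms of a disjunction independently is recorded for polytopes by Qu and Lee [8, Section 2].

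Finally, in our coordinates $C_1$ and $-C_0$ are anti-blocking sets, that is, down-closed convex subsets of $\mathbb R^n_+$. Splitting by signs is the decomposition of a difference of such sets due to Chappell, Friedl and Sanyal [5]; see also [1, Lemma 2.4]. Our contribution is to observe that this splitting, after (2), suffices to prove the theorem directly.

## 3 Application: complementary disjunctions

The argument treats the two orthants alike, so the "off" state may carry a constraint of its own. We state the result for functions that are monotone on all of $\mathbb R^n$, with the value $+\infty$ allowed. Other opposite sign patterns follow by reflecting coordinates.

**Proposition 2** *Let $f_0,f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed convex functions, with $f_1$ nondecreasing and $f_0$ nonincreasing in every coordinate. For $j=0,1$, let $C_j=\{x\in[l^j,u^j]:f_j(x)\le0\}$ be non empty, with finite bounds, and let $\Gamma_j=C_j\times\{j\}$. Define $w$ by (2). Then $\operatorname{conv}(\Gamma_0\cup\Gamma_1)$ is the closure of*

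$$
\left\{\begin{array}{l}
(x,z)\in\mathbb R^{n+1}:\\
f_1\big(l^1+w^S/z\big)\le0,\quad f_0\big(u^0+w^S/(1-z)\big)\le0\quad\forall S\subseteq N,\\
zl^1+(1-z)l^0\le x\le zu^1+(1-z)u^0,\\
0<z<1
\end{array}\right\}.
$$

*Proof* As before, we may assume $l^1=u^0=0$, so that $w=x$. Fix $0<z<1$.

If $(x,z)$ satisfies the system, then $x^+/z\in C_1$ and $x^-/(1-z)\in C_0$, since $x^+$ and $x^-$ both have the form $x^S$. Thus $(x,z)$ is in the hull.

Conversely, let $x=zy+(1-z)v$ with $y\in C_1$ and $v\in C_0$. Since $v\le 0\le y$, we have $(1-z)v\le x^S\le zy$ for all $S$. Taking $S=\emptyset$ gives the bounds, and monotonicity gives the other constraints. Lemma 1 completes the proof. ∎

*Connections to earlier works: application* The hull of a disjunction with two constraints of opposite monotonicity was described by Bonami et al. [3]; see the restatement in [9, Theorem 4]. Proposition 2 shows that the same short argument reaches this description.

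## 4 Conclusion

We have given an elementary proof of the convex hull theorem of [7] for closed convex order preserving "on/off" constraints on bounded variables. The proof applies whenever the constraints are defined at the points of the hull with $z>0$, which is exactly when the formula is true. Once the two sets are placed in opposite orthants, the inequalities are valid by monotonicity, and they are sufficient because $x=x^++x^-$.
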